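# The Size of Programs that Learn to Classify with Missing Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier can be trained to withstand an adversary who deletes features at classification time. With $m$ examples and $n$ features, the linear program of Dekel and Shamir does this with $O(mn)$ constraints, whereas training without an adversary takes $O(m+n)$. We show that the increase cannot be avoided in the worst case. First, for $m\le e^{O(n/\log n)}$ with a small enough constant in the exponent, we construct training sets, with integer feature values of size $O(\log m)$, on which every linear program that bounds each example's loss at least as tightly as theirs has $\Omega(mn)$ inequalities. If arbitrary convex constraints on $d\le\min\{m,n\}$ affine forms are allowed, the optimal number of constraints is $\Theta(mn/d^2)$. For features of equal value, a constant fraction of which may be deleted, the same bounds hold up to a factor $\log m$. Second, in this equal-value setting and for $\log m$ below a small multiple of $n^{1/6}$, we show that describing just the set of optimal classifiers takes $\Omega(mn/\log^4(mn))$ linear inequalities. The results assume that the margin is at most a small multiple of $n$ times the bound on the weights.

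## 1. Introduction

A classifier that is trained on complete data often has to run on incomplete data. Consider a system that detects faults in a power plant from the readings of several thousand sensors. Its training set comes from an archive in which every reading is present. Once the system is installed, sensors fail and are taken down for repair, and we would like its predictions to survive the loss of any moderate number of them.

Dekel and Shamir (2008) model this situation with an adversary. Each feature has a value, and the adversary may delete from each instance any set of features whose total value is at most $N$. They write training as a linear program (LP) with exponentially many constraints, and use duality to obtain an LP with $O(mn)$ constraints, for $m$ examples and $n$ features. The smaller LP never underestimates the loss, and it is exact when all features have value one. Its authors regard its size as a drawback, and this leads them to a second algorithm, based on the Perceptron, which is faster but appears less accurate in their experiments.

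One could hope that a better formulation removes the drawback. Without an adversary, $2m+2n$ inequalities suffice. With an adversary and a single example, $O(n)$ suffice. All examples are scored by the same weight vector, so auxiliary variables might be shared among them. In this paper we show that, in the worst case, such sharing saves almost nothing. Throughout, the margin is assumed to be at most a small multiple of $n$ times the bound on the weights.

Our first result concerns programs that have a loss variable for each example. For $m$ up to $e^{\delta n/\ln n}$, where $\delta$ is an absolute constant, we give a training set and integer feature values of size $O(\log m)$ with the following property. Every LP that is at least as tight as the Dekel–Shamir LP, and never underestimates a loss, has $\Omega(mn)$ inequalities. The LP may depend on the data in any way, and its variables and equations are free of charge. Second-order cone constraints do not help either. In fact, if each constraint may be any convex condition on $d\le\min\{m,n\}$ affine forms, the optimal number of constraints is $\Theta(mn/d^2)$. When all values equal one and $N$ is a constant fraction of $n$, we lose only a factor $\log m$.

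Our second result concerns LPs that have no loss variables at all. For unit values, $N$ a constant fraction of $n$, and $\log m$ below a small multiple of $n^{1/6}$, the set of optimal classifiers can itself require $\Omega(mn/\log^4(mn))$ inequalities. This set lies in $\mathbb R^{n+1}$, however large $m$ is. Both results bound the size of formulations, and neither bounds the running time of general training algorithms.

### 1.1. Related Work

Globerson and Roweis (2006) introduced training against the deletion of a fixed number of features. Feature values and the LP studied here come from Dekel and Shamir (2008); see also Dekel et al. (2010). The same use of duality underlies the robust linear programs of Bertsimas and Sim (2004). All of these formulations have order $mn$ constraints. We know of no earlier lower bound for them beyond the order of the dimension, $m+n$.

Our tools come from the theory of extended formulations. Yannakakis (1991) connected LP size to nonnegative matrix factorization, and Gouveia et al. (2013) extended the connection to convex cones. Lemma 1 below is a version of their theorems. Knapsack polytopes with very large weights need superpolynomial LPs (Pokutta & Van Vyve, 2013), but this says nothing about relaxations such as that of Dekel and Shamir.

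Several works are closer in spirit. Conforti et al. (2020) prove that the number of additional variables in Balas's formulation of a union of two polytopes has optimal order among polynomial-size formulations. Kwan et al. (2022) construct low-dimensional polytopes for which auxiliary variables save little. A recent preprint gives a near-cubic bound for the spanning tree polytope (arXiv:2612.14834). Fawzi (2019), Averkov (2019) and Saunderson (2020) show that certain cones have no finite representation by small cones. Our sets do have such representations, and we determine how many constraints they need.

Two standard approaches do not suffice here. One cannot add up the costs of the individual examples, since LP size is not additive even for Cartesian products (Liu, 2026). Nor can one rely on fooling sets or rectangle covers (Fiorini et al., 2013), which give at most $n^2$ on the matrix behind our first result. We instead play many submatrices of full rank against many triangular ones. Our second result replaces rank by an argument in the style of Razborov (1992). It borrows from Rothvoss (2017) the idea of giving negative weight to some positive entries, and from Chan et al. (2016) the use of entropy to show that a factor looks like a product distribution on most coordinates.

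## 2. A Tight Bound on Formulation Size

We write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$, and $[\![\cdot]\!]$ denotes the indicator of a predicate.

### 2.1. Feature Deletion and Its Formulations

The training set is $\{(\mathbf x_i,y_i)\}_{i=1}^m$, with $\mathbf x_i\in\mathbb R^n$ and $y_i\in\{\pm1\}$. Feature $j$ has value $v_j>0$, and $V(D)=\sum_{j\in D}v_j$. The adversary's budget is $N$, and $P=V([n])-N>0$. Given a margin $\gamma>0$ and a weight bound $C>0$, put $\theta=\gamma/P$ and

$$\sigma_{i,D}(\mathbf w,b,\boldsymbol\xi)=\xi_i+y_i\Big(b+\sum_{j\notin D}w_jx_{i,j}\Big)-\theta\,V([n]\setminus D).$$

The exact training problem minimizes $\sum_i\xi_i$ over the set $Q_{\rm ex}$ of triples $(\mathbf w,b,\boldsymbol\xi)$ that satisfy $\|\mathbf w\|_\infty\le C$, $\boldsymbol\xi\ge0$ and

$$\sigma_{i,D}(\mathbf w,b,\boldsymbol\xi)\ge0\qquad\text{for all } i \text{ and all } D \text{ with } V(D)\le N. \tag{1}$$

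The polynomial LP replaces Eq. (1) with the existence of $\lambda_i\ge0$ and $\alpha_{i,j}\ge 0$ such that, for all $i$ and $j$,

$$\xi_i+y_ib+P\lambda_i-\sum_j\alpha_{i,j}\ge0,\qquad y_iw_jx_{i,j}-\theta v_j\ge\lambda_iv_j-\alpha_{i,j}. \tag{2}$$

Let $Q_{\rm lp}$ be the resulting set of triples. Dekel and Shamir (2008) show that $Q_{\rm lp}\subseteq Q_{\rm ex}$, with equality when all values are one and $N$ is an integer.

A *formulation* of a set $Q$ expresses it as an affine image of

$$Z=\{\mathbf z\in L:\ A_\rho(\mathbf z)\in S_\rho\ \text{ for all }\rho\in[r]\}.$$

Here $r\ge1$, $L$ is a finite-dimensional affine space, each $A_\rho:L\to\mathbb R^{d_\rho}$ is affine, and each $S_\rho$ is convex. We call $d_\rho\ge1$ the *width* of constraint $\rho$, and $\sum_\rho d_\rho^2$ the *cost* of the formulation.

A formulation is *linear* if every $S_\rho$ is $[0,\infty)$, and its cost is then its number of inequalities. A second-order cone of dimension $k$ can be written with at most $k$ constraints of width at most three (Ben-Tal & Nemirovski, 2001). Hence a lower bound on cost also bounds the total cone dimension of a second-order cone program, up to a factor of nine.

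In all of our theorems, $\delta>0$ is a sufficiently small absolute constant. The labels may be prescribed arbitrarily, and the instances satisfy $y_i\mathbf x_i\in\{0,1\}^n$.

**Theorem 1.** *Let $n\ge2$ and $2\le m\le e^{\delta n/\ln n}$. There are integer values $1\le v_j\le 20\ln m$, an integer $N$ and a training set such that the following holds whenever $\gamma\le\delta Cn$. If $Q_{\rm lp}\subseteq Q\subseteq Q_{\rm ex}$, then every formulation of $Q$ has cost at least $\delta mn$.*

**Theorem 2.** *Let all values equal one, let $N$ be an integer, and put $H=\min\{N,n-N\}$. If $2\le m\le e^{\delta H}$ and $\gamma\le CP/3$, then there is a training set for which every formulation of $Q_{\rm ex}=Q_{\rm lp}$ has cost at least $\delta mH/\ln m$.*

To prove these theorems, we first translate formulations into matrix decompositions.

**Lemma 1.** *Take finitely many affine functions that are nonnegative on $Q$, and finitely many points of $Q$. Let $M$ be the matrix of values of the functions at the points. If $Q$ has a formulation with widths $d_1,\dots,d_r$, then $M=\sum_\rho M_\rho$, where $M_\rho$ is entrywise nonnegative and has rank at most $d_\rho+1$. If the formulation is linear, then $M$ is a sum of $r+1$ nonnegative matrices of rank at most one.*

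*Proof.* Lift each point to $Z$, and view each function as an affine function on $L$ that is nonnegative on $Z$. In the linear case, Farkas' lemma writes each function as a nonnegative combination of $A_1,\dots,A_r$ and the constant $1$, as required.

In general, let $Z_\rho=A_\rho^{-1}(A_\rho(Z))$, so that $Z=\bigcap_\rho Z_\rho$. A relative interior point of $Z$ is a relative interior point of every $Z_\rho$ (Rockafellar, 1970, Thms. 6.6 and 6.7). For convex sets whose relative interiors meet, the support function of the intersection is the infimal convolution of the support functions, and the infimum is attained (Rockafellar, 1970, Cor. 16.4.1). So each function is a sum $\sum_\rho f_\rho$, with $f_\rho$ affine and nonnegative on $Z_\rho$.

The set $Z_\rho$ is a nonempty union of fibers of $A_\rho$. Thus $f_\rho$ is constant along fibers, and is an affine function of $A_\rho(\mathbf z)$. The values of the $\rho$-th summands at the lifted points form $M_\rho$. ∎

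### 2.2. A Hard Training Set

One construction serves all of our theorems. Its parameters are integers $s,q\ge2$, a power of two $K\ge1$, and a positive multiple $B$ of $K$. Let $\Gamma=[s]\times[q]$. A *word* is a set $c\subseteq\Gamma$ that contains exactly one element $c(t)$ of the form $(t,a)$ for each $t\in[s]$. Example $i$ is assigned a word $c_i$, to be chosen later.

There are four kinds of features.

- The *ruler* $R$ has $B$ features of value one. We write $R(k)$ for the first $k$ of them.
- For each $e\in\Gamma$ there is a *block* $G_e$ of total value $B$. It has $B/K-1$ features of value $K$, one feature for each power of two below $K$, and one more feature of value one. This makes $B/K+\log_2K$ features. For each $k\in\{0,\dots,B-1\}$ we fix a subset $G_e(k)$ of value $k$.
- The *padding* $F$ consists of features of value one, and has a distinguished subset $F_0$.
- The *extra* features $E$ have value one. They are absent until Sec. 3.

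We let $y_i\mathbf x_i$ be the indicator vector of $X_i\cup E_i$, where $E_i\subseteq E$ and

$$X_i=R\cup F\cup\bigcup_{e\in c_i}G_e .$$

Next we describe ways of dividing the budget between the ruler and the blocks. A *frame* is a vector $p=(p_0,\dots,p_s)\in\{0,\dots,B-1\}^{s+1}$ whose coordinates sum to a fixed number $T$. Let $\mathcal P$ be the set of frames. For $t\in[s]$, a *$t$-line* is a maximal nonempty set of frames that agree outside coordinates $0$ and $t$. Distinct frames on a line have distinct values of $p_0$. By symmetry, the number $\Lambda$ of $t$-lines does not depend on $t$.

Summed over $T=0,\dots,(s+1)(B-1)$, the numbers $|\mathcal P|$ total $B^{s+1}$ and the numbers $\Lambda$ total $B^{s-1}(2B-1)$. We can therefore fix $T$ with $T+1\le(s+1)B$ and

$$|\mathcal P|\ge B\Lambda/2>0. \tag{3}$$

The budget is $N=T+1+|F_0|$. For $i\in[m]$, $u\subseteq\Gamma$ and $p\in\mathcal P$, define

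$$D(i,p)=F_0\cup R(p_0+1)\cup\bigcup_{(t,a)\in c_i}G_{t,a}(p_t),$$

$$U(u,p)=F_0\cup R(p_0)\cup\bigcup_{e\in u}G_e\cup\bigcup_{(t,a)\notin u}G_{t,a}(p_t).$$

The set $D(i,p)\subseteq X_i$ has value exactly $N$, and it will be an attack on example $i$. The set $U(u,p)$ will hold the features on which a classifier puts slightly more weight. Writing

$$h_i(u)=|u\cap c_i|,\qquad \beta_i(u,p)=\sum_{(t,a)\in u\cap c_i}(B-p_t),$$

we have

$$V(X_i\cap U(u,p))=N-1+\beta_i(u,p). \tag{4}$$

Let $g$ be any function with $g(0)=0$ and $g(h)\ge1$ for integers $h\ge1$. Define the matrix

$$M^g\big((i,p),(u,p')\big)=V\big(D(i,p)\setminus U(u,p')\big)-1+g(h_i(u)).$$

Two properties of this matrix drive the proofs.

**(A)** If $p=p'$, the entry equals $g(h_i(u))$. Indeed, $D(i,p)\setminus U(u,p)$ is a single ruler feature.

**(B)** If $p$ and $p'$ lie on one $t$-line, $p_0<p_0'$ and $c_i(t)\in u$, the entry equals $g(h_i(u))-1$. Indeed, $R(p_0+1)\subseteq R(p'_0)$, the whole block $G_{c_i(t)}$ lies in $U(u,p')$, and the frames agree elsewhere. So $D(i,p)\subseteq U(u,p')$.

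The next lemma realizes the columns of $M^g$ by feasible points.

**Lemma 2.** *Fix $\omega\ge\theta$, $\eta>0$ and a column $(u,p')$. Abbreviate $U=U(u,p')$, $h_i=h_i(u)$ and $\beta_i=\beta_i(u,p')$. Suppose that $\|\mathbf w\|_\infty\le C$ and $\boldsymbol\xi\ge0$, that $w_j=(\omega+\eta[\![j\in U]\!])v_j$ for $j\notin E$, and that $w_j\le\theta$ for $j\in E$. Suppose also that for all $i$,*

$$\xi_i+\sum_{j\in E_i}w_j+\omega\,(V(X_i)-N)-\gamma=\eta\,(g(h_i)-\beta_i). \tag{5}$$

*Then $(\mathbf w,0,\boldsymbol\xi)\in Q_{\rm lp}$, and $\sigma_{i,D(i,p)}(\mathbf w,0,\boldsymbol\xi)=\eta M^g((i,p),(u,p'))$ for all $i$ and $p$.*

*Proof.* Let $D=D(i,p)$. Since $D\subseteq X_i$ and $V(D)=N$, the value of $\sigma_{i,D}$ is the left side of Eq. (5) plus $\eta V((X_i\cap U)\setminus D)$. By Eq. (4),

$$V((X_i\cap U)\setminus D)=N-1+\beta_i-V(D\cap U)=V(D\setminus U)-1+\beta_i .$$

This gives the second claim.

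For the first claim, fix $i$. Put $z_j=y_iw_jx_{i,j}-\theta v_j$ and $\kappa=[\![h_i\ge1]\!]$, and choose

$$\lambda_i=\omega-\theta+\eta\kappa,\qquad\alpha_{i,j}=(\lambda_iv_j-z_j)_+ .$$

These are nonnegative and satisfy the second inequality of Eq. (2). For $j\notin X_i$ we have $z_j\le0$. For $j\in X_i$ we have $z_j-\lambda_iv_j=\eta v_j([\![j\in U]\!]-\kappa)$. Hence $\sum_j(z_j-\lambda_iv_j)_+=\eta(1-\kappa)V(X_i\cap U)$, and

$$\begin{aligned}P\lambda_i-\sum_j\alpha_{i,j}&=\sum_jz_j-N\lambda_i-\sum_j(z_j-\lambda_iv_j)_+\\&=\sum_{j\in E_i}w_j+\omega(V(X_i)-N)-\gamma+\eta\kappa(\beta_i-1).\end{aligned}$$

Add $\xi_i$, and use Eq. (5) and $\kappa\beta_i=\beta_i$. The result is $\eta(g(h_i)-\kappa)\ge0$, which is the first inequality of Eq. (2). ∎

### 2.3. Counting with Ranks

For the rest of Sec. 2, let $q=2$, $s=\lceil8\ln m\rceil$ and $g(h)=\min\{h,1\}$. By Hoeffding's inequality, the fraction of words within Hamming distance $s/4$ of a given word is at most $e^{-s/8}\le1/m$. So we can choose $c_1,\dots,c_m$ greedily with $|c_i\setminus c_l|\ge s/4$ for all $i\ne l$.

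The heart of the argument is that each frame requires total rank $m$, while a nonnegative matrix of small rank can contribute to few frames.

**Lemma 3.** *If $M^g=\sum_\rho M_\rho$, where $M_\rho$ is nonnegative and has rank $k_\rho$, then $\sum_\rho k_\rho^2\ge mB/16$.*

*Proof.* Let $u_l=\Gamma\setminus c_l$. For a frame $p$, consider the $m\times m$ submatrix with rows $(i,p)$ and columns $(u_l,p)$. By (A), it has zeros on the diagonal and ones elsewhere. Its eigenvalues are $m-1$ and $-1$, so it has rank $m$. Call $\rho$ *active* at $p$ if $M_\rho$ is nonzero on this submatrix. Since rank is subadditive,

$$\sum_{\rho\text{ active at }p}k_\rho\ge m\qquad\text{for every }p\in\mathcal P. \tag{6}$$

Now fix $\rho$. At each frame $p$ where $\rho$ is active, choose $i_p$ and $l_p$ with $M_\rho((i_p,p),(u_{l_p},p))>0$. Since $0\le M_\rho\le M^g$, we have $i_p\ne l_p$. *Mark* the frame $p$ with every element of $c_{i_p}\cap u_{l_p}$. It receives at least $s/4$ marks.

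Fix a mark $e=(t,a)$ and a $t$-line, and consider the frames on this line that carry the mark $e$. Let $p,p'$ be two of them, with $p_0<p'_0$. Then $c_{i_p}(t)=e\in u_{l_{p'}}$, so (B) gives

$$M^g\big((i_p,p),(u_{l_{p'}},p')\big)=0 .$$

The same entry of $M_\rho$ vanishes. The rows and columns chosen for these frames thus form a triangular submatrix of $M_\rho$ with positive diagonal. There are therefore at most $k_\rho$ such frames.

The mark and the line can be chosen in $2s\Lambda$ ways. It follows that $\rho$ is active at no more than $2s\Lambda k_\rho/(s/4)=8\Lambda k_\rho$ frames. Summing Eq. (6) over all frames gives $m|\mathcal P|\le8\Lambda\sum_\rho k_\rho^2$, and Eq. (3) completes the proof. ∎

*Proof of Theorems 1 and 2.* Take $E=\emptyset$, and suppose for now that $\theta K<C$. Let $\omega=\theta$, and choose $0<\eta\le\theta$ with $(\theta+\eta)K\le C$. Since $V([n]\setminus X_i)=sB$, Eq. (5) reads

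$$\xi_i=\theta sB+\eta\,(g(h_i)-\beta_i).$$

This is nonnegative because $\beta_i\le sB$. Lemma 2 therefore gives a point of $Q_{\rm lp}$ for every column of $M^g$.

If $Q_{\rm lp}\subseteq Q\subseteq Q_{\rm ex}$, these points lie in $Q$, and the functions $\sigma_{i,D(i,p)}/\eta$ are nonnegative on $Q$. By Lemmas 1 and 3, every formulation of $Q$ satisfies

$$\sum_\rho d_\rho^2\ \ge\ \frac14\sum_\rho(d_\rho+1)^2\ \ge\ \frac{mB}{64}. \tag{7}$$

It remains to choose the parameters and check that $\theta K<C$.

For Thm. 1, let $K$ be the power of two in $[s,2s)$, so that $K\le20\ln m$. For small $\delta$ we have $K\le n/10$ and $2s\log_2K\le n/2$. Take $B=K\lfloor n/(10K)\rfloor\ge n/20$. The number of features in the ruler and the blocks is

$$B+2s(B/K+\log_2K)\le3B+n/2\le n .$$

The other features form the padding, with $F_0=\emptyset$. Since $N\le V(X_i)$, we have $P\ge sB>Kn/40$. So $\gamma\le Cn/40$ implies $\theta K<C$, and Eq. (7) gives cost at least $mn/1280$.

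For Thm. 2, take $K=1$ and $B=\lfloor H/(2s+1)\rfloor$, which is positive for small $\delta$. The ruler and the blocks use at most $H$ features, leaving $|F|\ge N$. Since $T+1\le(s+1)B\le N$, we can choose $|F_0|=N-T-1$. Finally $\theta\le C/3$, and Eq. (7) applies with $B\ge H/(4s+2)$. ∎

We note that Eq. (6) uses the values of the entries, and that their signs alone would not be enough. Each entry of $M^g$ equals $\min\{V(D\setminus U),V((X_i\cap U)\setminus D)\}$. It is positive exactly when some pair of features $(j,j')$ has $j\in D\setminus U$ and $j'\in(X_i\cap U)\setminus D$. So $n^2$ rectangles cover the positive entries, whatever the size of the training set.

### 2.4. A Matching Formulation

Eq. (2) shows that Thm. 1 is tight for linear formulations. The quadratic dependence on the width is tight as well.

**Proposition 1.** *For every training set and every integer $1\le d\le\min\{m,n\}$, the set $Q_{\rm lp}$ has a formulation with at most $4mn/d^2$ constraints, each of width at most $4d$.*

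*Proof.* Partition the examples into $\lceil m/d\rceil$ groups $I$ and the features into $\lceil n/d\rceil$ groups $J$, all of size at most $d$. Introduce variables $\pi_{i,J}$ and the equations $\xi_i+y_ib+P\lambda_i=\sum_J\pi_{i,J}$. For each pair $(I,J)$, impose one constraint on the variables $\xi_i,\lambda_i,\pi_{i,J}$ with $i\in I$ and $w_j$ with $j\in J$. It requires, for all such $i$ and $j$, that $\xi_i,\lambda_i\ge0$, that $|w_j|\le C$, and that

$$\pi_{i,J}\ge\sum_{j\in J}\big((\lambda_i+\theta)v_j-y_iw_jx_{i,j}\big)_+ .$$

This constraint is convex. Eliminating $\pi$ from this system gives the same conditions as eliminating $\alpha$ from Eq. (2). ∎

Thus, in the range of Thm. 1 and for $d\le\min\{m,n\}$, the worst-case number of constraints of width at most $d$ is $\Theta(mn/d^2)$.

## 3. Doing Without the Loss Variables

A learner has no direct interest in the variables $\xi_i$, and could try to save constraints by dropping them. We therefore turn to the set of classifiers with zero loss,

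$$Q_0=\{(\mathbf w,b):(\mathbf w,b,\mathbf 0)\in Q_{\rm ex}\}.$$

When $Q_0$ is nonempty, it is the set of optimal classifiers. Any LP whose optimal solutions project onto this set yields a linear formulation of $Q_0$ with the same inequalities, by adding an equation that fixes the objective.

**Theorem 3.** *Let all values equal one, let $N$ be an integer, and put $H=\min\{N,n-N\}$ and $\ell=\ln(mn)$. Suppose that $m\ge2$, $\ell^6\le\delta H$ and $\gamma\le CP/3$. There is a training set for which $Q_0$ is nonempty and every linear formulation of $Q_0$ has at least $\delta mH/\ell^4$ inequalities. The same bound holds for every $Q\supseteq Q_0$ whose members attain margin at least $(1-n^{-5})\gamma$ on every example under every deletion of $N$ features.*

The matrix of Lemma 1 now has rank at most $n+2$, so for large $m$ no frame can have rank $m$. We replace $\min\{h,1\}$ by the cubic

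$$g(h)=h-\binom h2+\binom h3=1+\frac{(h-1)(h-2)(h-3)}6 ,$$

which has $g(0)=0$, $g(1)=g(2)=1$ and $g(h)\ge1$ for integers $h\ge1$. A few extra features can compute this function. In place of Eq. (6), we show that a rank-one term shared by many examples tends to grow from $h=1$ to $h=2$, which $g$ does not.

### 3.1. Words with Small Overlaps

Set

$$s=\lceil\log_2(2m)\rceil,\qquad\tau=\frac1{40\,mns^3},\qquad k=\lceil1250\ln(1/\tau)\rceil,\qquad q=2^{16}k .$$

Each of $s$, $k$ and $q$ is $O(\ell)$.

**Lemma 4.** *There are words $c_1,\dots,c_m$ such that any $k$ of them can be ordered so that each has at least $3s/4$ elements that lie in no earlier one.*

*Proof.* Choose the words independently and uniformly. Fix $j\le k$ of them and reveal their $js$ elements one at a time. Each repeats an earlier element with conditional probability at most $k/q=2^{-16}$. So the probability of at least $js/8$ repeats is at most $2^{js}2^{-2js}\le(2m)^{-j}$. Summing over all sets of at most $k$ words gives less than one.

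Hence there is a choice in which any $j\le k$ words cover at least $7js/8$ elements. At least $2(7js/8)-js=3js/4$ of these elements are covered only once. One of the $j$ words therefore has at least $3s/4$ elements of its own. Put it last and repeat with the others. ∎

Fix such words. Let $\mu$ be the law of a random set $u\subseteq\Gamma$ that contains each element independently with probability $1/(s+1)$. Define a test function by

$$\psi(0)=-1,\qquad\psi(1)=1,\qquad\psi(2)=-\tfrac43,\qquad\psi(h)=0\ \text{ for }h\ge3 .$$

**Lemma 5.** *If a distribution $\nu$ on subsets of $\Gamma$ has $\mathrm{KL}(\nu\|\mu)\le k/1250$, then fewer than $k$ indices $i$ satisfy $\mathbb E_\nu[\psi(h_i)]>1/20$.*

*Proof.* Take any $k$ indices and order their words as in Lemma 4. Let $O_j$ be the union of the first $j-1$ words, and let $W_j$ be the part of the $j$-th word outside $O_j$. Use subscripts for marginals. Since $\mu$ is a product measure, the chain rule gives

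$$\sum_{j=1}^k\mathrm{KL}\big(\nu_{O_j\cup W_j}\,\big\|\,\nu_{O_j}\otimes\mu_{W_j}\big)\le\mathrm{KL}(\nu\|\mu).$$

Some term is at most $1/1250$. Let it be the $j$-th, and let $c_i$ be the corresponding word. By Pinsker's inequality, the two laws in this term are within total variation distance $1/50$.

Under $\nu_{O_j}\otimes\mu_{W_j}$, the count $h_i$ is the sum of the independent variables $h'=|u\cap c_i\cap O_j|$ and $h''=|u\cap W_j|$. Moreover,

$$\frac{\Pr(h''=1)}{\Pr(h''=0)}=\frac{|W_j|}{s}\in[\tfrac34,1].$$

It follows that $\Pr(h'=0,h''=1)\le\Pr(h_i=0)$ and $\Pr(h'=1,h''=0)\le\frac43\Pr(h_i=2)$. Adding these inequalities shows that $\psi(h_i)$ has nonpositive mean under this law. The range of $\psi$ has length $7/3$, so $\mathbb E_\nu[\psi(h_i)]\le7/150<1/20$. ∎

### 3.2. Converting Frames to Inequalities

We can now prove the counterpart of Lemma 3.

**Lemma 6.** *Let $n\ge10$ and $\epsilon=n^{-3}$, and let all values equal one. If the matrix obtained by adding $\epsilon$ to every entry of $M^g$ is a sum of $r$ nonnegative matrices of rank at most one, then $r\ge mB/(180ks)$.*

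*Proof.* Since $B\le n$, we may assume $r\le mn$. Write the terms as $\chi_\rho(i,p)\,\phi_\rho(u,p')$ with nonnegative factors, and let $\bar\phi_\rho(p)=\mathbb E_\mu[\phi_\rho(u,p)]$.

Call $\rho$ *light* at $p$ if $\bar\phi_\rho(p)\le\tau\max_u\phi_\rho(u,p)$. Otherwise, let $\nu$ have density $\phi_\rho(\cdot,p)/\bar\phi_\rho(p)$ with respect to $\mu$, and call $i$ *exceptional* for $(\rho,p)$ if $\mathbb E_\nu[\psi(h_i)]>1/20$. The density is below $1/\tau$, so $\mathrm{KL}(\nu\|\mu)\le\ln(1/\tau)\le k/1250$. By Lemma 5, each pair $(\rho,p)$ has fewer than $k$ exceptional indices.

Fix a row $(i,p)$. Under $\mu$ we have $\Pr(h_i=1)=(s/(s+1))^s\ge1/e$ and $\Pr(h_i=2)\le\frac12\Pr(h_i=1)$. By (A),

$$\sum_\rho\chi_\rho(i,p)\,\mathbb E_\mu[\phi_\rho(u,p)\psi(h_i)]=\mathbb E_\mu[(g(h_i)+\epsilon)\psi(h_i)]\ge\frac1{3e}-\frac43\epsilon>0.12 .$$

Every entry in (A), after adding $\epsilon$, is at most $s^3$. So each light term contributes at most $\tau s^3$ to this sum, and together they contribute at most $1/40$. The terms that are not light, and for which $i$ is not exceptional, contribute at most

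$$\frac1{20}\sum_\rho\chi_\rho(i,p)\bar\phi_\rho(p)=\frac{\mathbb E_\mu[g(h_i)]+\epsilon}{20}\le\frac{1+1/6+\epsilon}{20}<0.06,$$

where we used $g(h)\le h+\binom h3$. The remaining terms contribute more than $1/30$. Since $\psi(h)\le[\![h=1]\!]$, summing over all rows gives

$$\frac{m|\mathcal P|}{30}\le\sum_\rho\mathbb E_\mu\Bigg[\sum_{p}\ \sum_{i\text{ exceptional for }(\rho,p)}\chi_\rho(i,p)\,\phi_\rho(u,p)\,[\![h_i(u)=1]\!]\Bigg]. \tag{8}$$

Now fix $\rho$ and $u$. Let $\zeta_{t,p}$ be the largest value of $\chi_\rho(i,p)\phi_\rho(u,p)$ over indices $i$ with $u\cap c_i=\{c_i(t)\}$, or zero if there is no such index. The double sum inside the expectation in Eq. (8) is at most $k\sum_t\sum_p\zeta_{t,p}$. By (A), each $\zeta_{t,p}$ is at most $1+\epsilon$.

Suppose $p,p'$ lie on one $t$-line with $p_0<p_0'$, and that $\zeta_{t,p}$ and $\zeta_{t,p'}$ are attained at $i$ and $i'$. Then

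$$\zeta_{t,p}\,\zeta_{t,p'}=\big(\chi_\rho(i,p)\phi_\rho(u,p')\big)\big(\chi_\rho(i',p')\phi_\rho(u,p)\big)\le\epsilon\,(N+\epsilon)\le n^{-2}.$$

Here the first factor is bounded by (B), and the second by the definition of $M^g$, since $g(h_{i'}(u))=1$. So at most one frame on the line has $\zeta_{t,p}>1/n$. The line has at most $B\le n$ frames, and the sum of $\zeta_{t,p}$ over it is therefore at most $3$.

The right side of Eq. (8) is thus at most $3rks\Lambda$, and Eq. (3) completes the proof. ∎

*Proof of Theorem 3.* Let $E$ have one feature for each subset of $\Gamma$ of size one, two or three. Let $E_i$ consist of the subsets contained in $c_i$. For small $\delta$, the hypothesis on $\ell$ gives $n\ge10$ and $|E|\le(sq)^3\le H/4$.

Take $K=1$ and $B=\lfloor H/(4(sq+1))\rfloor$, so that $B\ge1$ and $B=\Omega(H/\ell^2)$. At most $H/2$ features lie outside the padding. As in Thm. 2, we can choose $|F_0|=N-T-1$. The number $|X_i|-N$ does not depend on $i$ and lies in $[P/2,P]$. Put

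$$\omega=\frac{\gamma}{|X_i|-N}\in[\theta,2\theta],\qquad\eta=\frac\theta B .$$

For a column $(u,p')$, define the weights outside $E$ as in Lemma 2. Give the extra feature $A\subseteq\Gamma$ weight zero if $A\not\subseteq u$. If $A\subseteq u$, give it weight

$$w_A=\begin{cases}\eta\,(1-B+p'_t)&\text{if }A=\{(t,a)\},\\-\eta&\text{if }|A|=2,\\ \eta&\text{if }|A|=3.\end{cases}$$

Then $|w_A|\le\theta$ and $\|\mathbf w\|_\infty\le3\theta\le C$. Also $\sum_{A\in E_i}w_A=\eta(g(h_i)-\beta_i)$, so Eq. (5) holds with $\boldsymbol\xi=\mathbf 0$. By Lemma 2, each column gives a point of $Q_0$.

Let $Q$ be as in the theorem, which includes the case $Q=Q_0$, and let $\epsilon=n^{-3}$. Since $\eta\epsilon=\gamma/(PBn^3)\ge\gamma n^{-5}$, the functions $\sigma_{i,D(i,p)}(\mathbf w,b,\mathbf 0)/\eta+\epsilon$ are nonnegative on $Q$. Their values at our points form the matrix of Lemma 6. By Lemma 1, a linear formulation of $Q$ with $r$ inequalities satisfies

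$$2r\ge r+1\ge\frac{mB}{180ks}=\Omega\Big(\frac{mH}{\ell^4}\Big). \qquad∎$$

## 4. Extensions and Conclusions

Our proofs use only attacks that spend the entire budget, and only classifiers with $b=0$. For these attacks, Eq. (1) asks for margin exactly $\gamma$. The lower bounds of Thms. 2 and 3 therefore remain valid if the required margin is $\gamma$ for every attack, and if the bias or the bound on the weights is removed. This covers the constraints of Globerson and Roweis (2006).

Thm. 3 also applies to robust linear programming. Take the $m$ inequalities $y_i\langle\mathbf w,\mathbf x_i\rangle\ge\gamma$, and let any $N$ of the coefficients indexed by $X_i$ deviate by at most one. Our points have positive weights on $X_i$, so their worst deviation is a deletion, and they are robustly feasible. Conversely, every robustly feasible point withstands the attacks $D(i,p)$. Hence, when $N$ is a constant fraction of $n$ and $m$ is in the range of Thm. 3, the $O(mn)$ formulation of Bertsimas and Sim (2004) is optimal in the worst case up to a factor $O(\log^4(mn))$.

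We conclude that the size of the Dekel–Shamir LP comes from the training problem itself, and cannot be blamed on the way it was dualized. Three questions are not settled by our bounds. The first is whether the logarithmic factors in Thms. 2 and 3 are necessary. The second is the right size for unit values when $N$ is much smaller than $n$, where our bounds scale with $mN$. The third is whether a much smaller program exists if one gives up a constant fraction of the margin, rather than the inverse-polynomial fraction allowed in Thm. 3.
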